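# Momentum-Aware Muon: The Price of a Stale Direction under Optimal Step Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon takes its direction from a moving average in which the newest gradient has weight $\alpha$. Existing guarantees for fixed $\alpha$ multiply the iteration count by at least $1/\alpha$. We ask whether the scalar radius can compensate for this stale direction, and find that the answer depends on the objective. For smooth non-convex objectives it cannot. Over all deterministic adaptive radius rules and momentum schedules, the optimal worst-case squared gradient norm is $\Theta(L\Delta/(1+\sum_k\alpha_k))$, already for $2\times3$ matrices. The Scale-Calibrated Muon rule of Demidovich et al. attains this rate. For star-convex objectives the same rule loses exactly a factor $1/\alpha$, but here the loss is avoidable. A one-line change of its descent certificate gives a monotone method whose last-iterate rate is independent of $\alpha$ after a burn-in. With recentering, a closed-form distance-free radius reaches accuracy $\varepsilon$ in $O(LD^2/\varepsilon+\alpha^{-1}\log(LD^2/\varepsilon))$ iterations without any boundedness assumption. Both terms are necessary. The upper bounds hold in every norm, and the lower bounds hold in Muon's spectral norm.

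## 1 Introduction

Momentum is central to normalized optimizers. Muon orthogonalizes an exponential moving average of gradients, typically giving the newest one a weight near $\alpha=0.05$ (Jordan et al., 2024). Stochastic analyses use weights that vanish with the horizon (Cutkosky and Mehta, 2020). A long memory suppresses noise, but it also makes the direction depend on points that the method has left.

Demidovich et al. (2026) keep this direction and design adaptive rules for the radius that multiplies it. Their Scale-Calibrated Muon (SC-Muon) responds to staleness directly: it shortens the step when the momentum differs from the gradient. Their results treat $\alpha$ as a constant. The constant in the SC-Muon guarantee has order $\alpha^{-3}$. The one for Distance-Free Muon (DF-Muon) has order $\alpha^{-2}$ with the suggested weights, and order $\alpha^{-1}$ with optimized weights. The tuned fixed-radius bounds of Kovalev (2025) also lose a factor $1/\alpha$.

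This raises a question about the whole approach: *how much of the cost of a stale direction can the best radius rule remove?* We answer it up to universal constants. We use exact gradients, which isolates the cost of momentum from its benefit under noise.

**Contributions.**

1. **The optimal rate for non-convex objectives.** No deterministic radius rule can guarantee a squared gradient norm below order $L\Delta/(1+\sum_k\alpha_k)$. This holds even with adaptive momentum weights, an arbitrary output point, and any number of iterations. A new analysis shows that SC-Muon matches this bound for every schedule.

2. **Alignment-Calibrated Muon.** On star-convex objectives with a bounded initial sublevel set, the worst-case gap of SC-Muon is $\Theta(LD_{\rm lev}^2/(1+\alpha T))$. Using the inner product of the gradient and the direction as the certificate gives $O(LD_{\rm lev}^2/T)$ after $O(\alpha^{-1}\log(1/\alpha))$ iterations. After the same burn-in, this rule is also optimal on non-convex objectives.

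3. **Averaged-Model Muon.** For general star-convex objectives, we give a recentered method with a closed-form radius and complexity
$$
O\!\left(\frac{LD^2}{\varepsilon}+\frac1\alpha\log\frac{LD^2}{\varepsilon}\right).
$$
It uses neither $D$ nor the horizon. We prove a matching lower bound for all radii and recentering weights.

The cost of stale momentum is therefore multiplicative for non-convex objectives and additive for star-convex ones.

## 2 Problem Setup and Assumptions

We minimize a differentiable function $f$ on a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Assume $f^\star:=\inf f>-\infty$, and write $g_k=\nabla f(x_k)$ and $\Delta_k=f(x_k)-f^\star$. All methods start from $m_0=g_0$ and follow the template
$$
\begin{aligned}
m_{k+1}&=(1-\alpha_k)m_k+\alpha_kg_k,\qquad
u_k\in\operatorname*{arg\,max}_{\|u\|\le1}\langle m_{k+1},u\rangle,\\
x_{k+1}&=x_0+(1-\beta_k)(x_k-x_0)-\eta_ku_k,
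\end{aligned}\tag{1}
$$
with $\alpha_k,\beta_k\in[0,1]$ and $\eta_k\ge0$. In the spectral norm, $u_k=UV^\top$ for a reduced singular value decomposition $m_{k+1}=U\Sigma V^\top$. Sections 3 and 4 take $\beta_k=0$. Sections 4 and 5 take $\alpha_k=\alpha\in(0,1]$.

**Assumption 2.1 (Smoothness).** For some $L>0$ and all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$.

**Assumption 2.2 (Star-convexity).** Some minimizer $x^\star$ satisfies $f(x)-f^\star\le\langle\nabla f(x),x-x^\star\rangle$ for all $x$. We write $D=\|x_0-x^\star\|$.

We use the standard consequences $\|g_0\|_*^2\le2L\Delta_0$ and $\Delta_0\le LD^2/2$. Set
$$
q_k=1-\alpha_k,\qquad M_k=\|m_k\|_*,\qquad h_k=\langle g_k,u_k\rangle .
$$
Pairing the momentum update with $u_k$ gives
$$
M_{k+1}\le q_kM_k+\alpha_kh_k. \tag{2}
$$
Thus the momentum can stay large only if its direction is aligned with the gradient on average, however large the tracking error is.

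Replacing $f$ by $af(\cdot/b)$ preserves the ratios $\|\nabla f\|_*^2/(L\Delta_0)$ and $\Delta_k/(LD^2)$. It therefore suffices to prove each lower bound at one convenient scale.

**Result map.** The table lists iteration counts for constant $\alpha$ and small $\varepsilon$. The target is $\|\nabla f\|_*\le\varepsilon$ in the first row and $f-f^\star\le\varepsilon$ in the others.

| Setting | Earlier bound | This paper |
|---|---|---|
| Non-convex, best rule | $O(L\Delta_0/(\alpha\varepsilon^2))$ | $\Theta(L\Delta_0/(\alpha\varepsilon^2))$ |
| Star-convex, SC-Muon | $O(LD_{\rm lev}^2/(\alpha^3\varepsilon))$ | $\Theta(LD_{\rm lev}^2/(\alpha\varepsilon))$ |
| Star-convex, best rule | $\widetilde O(LD^2/(\alpha\varepsilon))$ | $\Theta(LD^2/\varepsilon+\alpha^{-1}\log(LD^2/\varepsilon))$ |

## 3 Optimal Scaling for Non-convex Objectives

SC-Muon is the instance of (1) with $\beta_k=0$ and
$$
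e_k=\|g_k-m_{k+1}\|_*,\qquad a_k=(M_{k+1}-e_k)_+,\qquad \eta_k=a_k/L .
$$
It was proposed for star-convex functions. We first show that it has a guarantee under smoothness alone.

**Theorem 3.1 (Stationarity of SC-Muon).** *Let Assumption 2.1 hold. For any weights $\alpha_k\in[0,1]$ and any $T\ge1$, SC-Muon satisfies*
$$
\min_{0\le k<T}\|g_k\|_*^2\le\frac{18L\Delta_0}{1+\sum_{k<T}\alpha_k}.
$$

To state the converse, call a *rule with budget $A$* any deterministic procedure with the following form. At iteration $k$ it chooses $\alpha_k\in[0,1]$ and $\eta_k\ge0$ from the history $(x_i,f(x_i),g_i)_{i\le k}$, always keeping $\sum_{k<T}\alpha_k\le A$. After observing the data at $x_T$, it returns an arbitrary point $\hat x$. It may know $T$ and all problem constants.

**Theorem 3.2 (Lower bound for every rule).** *Fix $L,\Delta>0$, $A\ge0$, $T\ge1$, and a rule with budget $A$. There is a function on $\mathbb R^{2\times3}$ that is $L$-smooth in the spectral norm, has $\Delta_0\le\Delta$, and satisfies*
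$$
\|\nabla f(x)\|_*^2\ge\frac{L\Delta}{384(1+A)}
\qquad\text{for all }x\in\{x_0,\dots,x_T,\hat x\}.
$$

Both proofs are in Appendix A. Padding with zeros extends Theorem 3.2 to larger matrices. In the construction, the gradient turns away from the momentum whenever the iterate moves, until the two are essentially perpendicular. Further descent then requires the momentum to turn, and the budget limits the descent that this can provide.

The number of iterations does not appear in the lower bound. For constant $\alpha$, the factor $1/\alpha$ is unavoidable. The schedule $\alpha_k=(k+1)^{-1/2}$, which is common under noise, forces a gradient norm of order $T^{-1/4}$ even when there is no noise. Hence no radius rule can make that schedule recover the noiseless rate $T^{-1/2}$. For $\alpha_k=2/(k+2)$, the best possible rate is $(\log T)^{-1/2}$.

We next show that this obstruction disappears for the objective gap of a star-convex function.

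## 4 Alignment-Calibrated Muon for Star-Convex Functions

We begin in the setting for which SC-Muon was designed.

**Assumption 4.1 (Bounded initial sublevel set).** Every $x$ with $f(x)\le f(x_0)$ satisfies $\|x-x^\star\|\le D_{\rm lev}$.

**Theorem 4.2 (Exact order for SC-Muon).** *Under Assumptions 2.1, 2.2 and 4.1, SC-Muon satisfies*
$$
\Delta_T\le\frac{13LD_{\rm lev}^2}{1+\alpha T}.
$$
*Conversely, for every $\alpha$ and $T$, some function on $\mathbb R^{3\times3}$ satisfies these assumptions in the spectral norm and gives*
$$
\Delta_T\ge\frac{LD_{\rm lev}^2}{2\cdot10^5\,(1+\alpha T)}.
$$

On the hard instance, every $u_k$ is an exact steepest-descent direction. SC-Muon is slow because its certificate treats all disagreement between $g_k$ and $m_{k+1}$ as harmful. Alignment-Calibrated Muon (AC-Muon) instead takes the classical short step along the momentum direction. This also avoids computing the dual norm $e_k$.

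> **Algorithm 1: Alignment-Calibrated Muon**
>
> **Input:** $x_0$, $L$, $\alpha$. Set $m_0=g_0$.
>
> For $k=0,1,\dots$:
> 1. Compute $m_{k+1}$ and $u_k$ by (1).
> 2. Set $b_k=\max\{\langle g_k,u_k\rangle,0\}$.
> 3. Set $x_{k+1}=x_k-(b_k/L)u_k$.

**Theorem 4.3 (Guarantees for AC-Muon).** *Let Assumption 2.1 hold, and let $T>k_0:=\lceil10\alpha^{-1}\log(1/\alpha)\rceil$. The objective values of Algorithm 1 are nonincreasing, and*
$$
\min_{0\le k<T}\|g_k\|_*^2\le\frac{55L\Delta_0}{\alpha(T-k_0)}.
$$
*If Assumptions 2.2 and 4.1 also hold, then*
$$
\Delta_T\le\frac{20LD_{\rm lev}^2}{T-k_0}.
$$

Appendix B proves both theorems. The gap bound for AC-Muon never compares $m_k$ with $g_k$. It shows that $m_k$ itself satisfies the star-convexity inequality, up to an error that the descent already pays for.

**Remark 4.4 (Nesterov momentum).** Theorem 4.3 also holds if $u_k$ is replaced by a maximizer $u_k'$ for $m_{k+1}+\nu g_k$, with any $\nu>0$. Adding the optimality inequalities for $u_k$ and $u_k'$ gives $\langle g_k,u_k'\rangle\ge h_k$, so (2) remains valid. The only other property of the direction used in the proof is $\|u_k'\|\le1$.

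## 5 Averaged-Model Muon for Star-Convex Functions

We now remove Assumption 4.1. As in DF-Muon, we recenter toward $x_0$ and choose the radius from a regularized model. The new step is to pass the regularization weight through the same moving average as the gradient.

**Averaged model.** Define
$$
Q_k(v)=\langle g_k,v\rangle+6L\beta_k\|v\|^2,\qquad
\bar Q_k(v)=\langle m_k,v\rangle+6L\rho_k\|v\|^2,
$$
where $\rho_{k+1}=(1-\alpha)\rho_k+\alpha\beta_k$. Then $\bar Q_{k+1}=(1-\alpha)\bar Q_k+\alpha Q_k$.

**Closed-form radius.** The model $\bar Q_{k+1}$ has a minimizer along the Muon direction,
$$
v_k=-\frac{M_{k+1}}{12L\rho_{k+1}}\,u_k .
$$
Averaged-Model Muon moves a fraction $\beta_k$ of the way from $x_k$ to $x_0+v_k$.

> **Algorithm 2: Averaged-Model Muon**
>
> **Input:** $x_0$, $L$, $\alpha$. Set $m_0=g_0$, $\rho_0=\frac12$, $\bar\beta=\min\{\alpha,\frac12\}$, and $k_1=\lceil\bar\beta^{-1}\log(1/\bar\beta)\rceil$.
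>
> For $k=0,1,\dots$:
> 1. Compute $m_{k+1}$ and $u_k$ by (1).
> 2. Set $\beta_k=2/\big(2/\bar\beta+(k-k_1)_+\big)$ and $\rho_{k+1}=(1-\alpha)\rho_k+\alpha\beta_k$.
> 3. Set $\eta_k=\beta_k\langle m_{k+1},u_k\rangle/(12L\rho_{k+1})$.
> 4. Set $x_{k+1}=x_0+(1-\beta_k)(x_k-x_0)-\eta_ku_k$.

**Theorem 5.1 (Additive cost of momentum).** *Let Assumptions 2.1 and 2.2 hold, and let $0<\varepsilon\le LD^2$. Algorithm 2 satisfies $\Delta_T\le\varepsilon$ for every*
$$
T\ge\frac{24LD^2}{\varepsilon}+\max\Big\{2,\frac1\alpha\Big\}\log\frac{12LD^2}{\varepsilon}.
$$

**Theorem 5.2 (Both terms are necessary).** *Fix $L,D>0$, $\alpha\in(0,1]$, and $T\ge1$. There is a convex function on a space of square matrices, $L$-smooth in the spectral norm and with a minimizer at distance $D$ from $x_0$, such that every choice of $(\beta_k,\eta_k)$ in (1) gives*
$$
\min_{0\le k\le T}\Delta_k\ge\frac{LD^2}{64}\max\Big\{\frac1T,\ (1-\alpha)^T\Big\}.
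$$

The proofs are in Appendix C. For $\varepsilon\le LD^2/128$, the two theorems match up to a universal factor. The function in Theorem 5.2 is fixed before the radii are chosen, so the bound applies even to rules that know the whole objective. In particular, the memory $1/\alpha$ can be as long as $(LD^2/\varepsilon)/\log(LD^2/\varepsilon)$ without changing the order of the complexity.

## 6 Related Work

**Radius rules for Muon.** The template (1), SC-Muon, and distance-free recentering come from Demidovich et al. (2026), who build on the trust-region formulation of Kovalev (2025). Lemma C.1 uses their device of adding $L\beta\|x_k-x_0\|^2$ to the objective gap. Both papers control $\|g_k-m_{k+1}\|_*$, following Cutkosky and Mehta (2020). For constant $\alpha$, Kovalev's bound already gives the order in Theorem 3.1 when the radius is tuned using $\Delta_0$ and $T$. Theorem 3.1 needs neither quantity and covers all schedules.

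**Analyses without a tracking error.** Energies combining the objective with a function of the momentum are classical for the heavy-ball method, and Chen et al. (2024) develop them for Lion. Ghadimi et al. (2015) analyze convex heavy ball through Euclidean distance identities. Li et al. (2021) obtain an $O(1/T)$ rate for Frank–Wolfe on a known compact set, with momentum weights that decrease together with the step size. Our star-convex results allow any prescribed $\alpha$, any norm, and an unknown distance. Inequality (2) and Lemma C.2 are discounted forms of the be-the-leader argument (Kalai and Vempala, 2005). The error in Lemma B.3 is analogous to the aggregate linearization error of bundle methods (Kiwiel, 1983).

**Lower bounds.** Tao et al. (2026) use rotating gradients in fixed dimension to prove lower bounds for Muon with a fixed step size and fixed momentum. Zhang and Lin (2026) construct a resisting oracle against all deterministic step-size rules for NorMuon, where the obstruction is row normalization. Theorem 3.2 treats adaptive radii and adaptive momentum together, and identifies the total momentum weight as the governing quantity. Its interpolation step is known (Azagra et al., 2018; Drori and Shamir, 2020), and we include a proof. The $1/T$ term in Theorem 5.2 reflects the non-acceleration barrier of Guzmán and Nemirovski (2015), which we prove directly for (1).

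## 7 Conclusion

Step scaling cannot remove the factor $1/\alpha$ on smooth non-convex objectives, where SC-Muon is already optimal. On star-convex objectives it reduces the cost to an additive term, whose order we determined. Our results are theoretical and assume exact gradients, exact orthogonalization, and a known smoothness constant. We leave open whether Theorem 3.2 extends to randomized rules, to recentered updates, or to the Euclidean norm.

## Appendix A. Proofs for Non-convex Objectives

### A.1 An invariant and a potential for SC-Muon

**Lemma A.1 (Invariant).** *For every $k$, SC-Muon satisfies $\|g_k-m_k\|_*\le M_k$ and $e_k\le q_kM_k\le M_{k+1}$. In particular, $a_k=M_{k+1}-e_k$ and $\|g_k\|_*\le2M_k$.*

*Proof.* The first inequality holds at $k=0$. If it holds at $k$, then
$$
e_k=q_k\|g_k-m_k\|_*\le q_kM_k,\qquad
M_{k+1}\ge M_k-\alpha_k\|g_k-m_k\|_*\ge q_kM_k .
$$
Hence $a_k=M_{k+1}-e_k$. Smoothness now gives $\|g_{k+1}-m_{k+1}\|_*\le L\eta_k+e_k=M_{k+1}$. ∎

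**Lemma A.2 (Potential decrease).** *The quantity $\Phi_k=\Delta_k+M_k^2/(2L)$ satisfies*
$$
\Phi_{k+1}\le\Phi_k-\frac{\alpha_kM_k^2}{2L}.
$$
*Moreover, $\Delta_k$ is nonincreasing.*

*Proof.* We have $h_k\ge M_{k+1}-e_k=a_k\ge0$. By smoothness,
$$
\Delta_k-\Delta_{k+1}\ge\frac{a_kh_k}{L}-\frac{a_k^2}{2L}\ge\frac{a_kh_k}{2L}.
$$
Let $c=M_{k+1}-q_kM_k$. Lemma A.1 gives $0\le c\le a_k$, and (2) gives $c\le\alpha_kh_k$. If $\alpha_k>0$, convexity of the square yields
$$
M_{k+1}^2=\Big(q_kM_k+\alpha_k\frac{c}{\alpha_k}\Big)^2
\le q_kM_k^2+\frac{c^2}{\alpha_k}\le q_kM_k^2+a_kh_k .
$$
The resulting bound is trivial if $\alpha_k=0$. Combining the two displays proves the claim. ∎

*Proof of Theorem 3.1.* Since $\Phi_0\le2\Delta_0$, the two lemmas give
$$
\sum_{k<T}\alpha_k\|g_k\|_*^2\le4\sum_{k<T}\alpha_kM_k^2\le16L\Delta_0 .
$$
Add $\|g_0\|_*^2\le2L\Delta_0$ and divide by $1+\sum_{k<T}\alpha_k$. ∎

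### A.2 Smooth interpolation

In the rest of this appendix, $|\cdot|$ is the Euclidean norm.

**Lemma A.3 (Interpolation).** *Given finitely many triples $(x_i,f_i,g_i)$, let $\ell_i(x)=f_i+\langle g_i,x-x_i\rangle$. Suppose that, for some $K>0$,*
$$
\ell_i(x)-\ell_j(x)\le\tfrac K2\big(|x-x_i|^2+|x-x_j|^2\big)\qquad\text{for all }i,j,x. \tag{3}
$$
*Then there is a function $F$ with $K$-Lipschitz gradient such that $F(x_i)=f_i$, $\nabla F(x_i)=g_i$, and*
$$
\inf F\ge c:=\min_i\Big(f_i-\frac{|g_i|^2}{2K}\Big).
$$

*Proof.* Complete the square to write
$$
U_j(x):=\ell_j(x)+\tfrac K2|x-x_j|^2+\tfrac K2|x|^2=K|x-z_j|^2+c_j .
$$
With $\lambda$ ranging over the probability simplex, define
$$
\Psi(x)=\min_\lambda\Big\{K\Big|x-\sum_j\lambda_jz_j\Big|^2+\sum_j\lambda_jc_j\Big\}.
$$
This is a Moreau envelope of a polyhedral convex function, so it is convex with $2K$-Lipschitz gradient. By cocoercivity, $F=\Psi-\frac K2|\cdot|^2$ has $K$-Lipschitz gradient.

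Clearly $\Psi\le U_j$ for all $j$. Also, every convex function $B\le\min_jU_j$ lies below $\Psi$. Indeed, with $v=x-\sum_j\lambda_jz_j$,
$$
B(x)\le\sum_j\lambda_jB(z_j+v)\le K|v|^2+\sum_j\lambda_jc_j .
$$
By (3), this applies to the affine function $B(x)=\ell_i(x)-\frac K2|x-x_i|^2+\frac K2|x|^2$. Thus $|F(x)-\ell_i(x)|\le\frac K2|x-x_i|^2$, which gives the prescribed values and gradients. Taking $B=c+\frac K2|\cdot|^2$ gives $F\ge c$. ∎

### A.3 The resisting oracle

By translation, take $x_0=0$. Identify $(t,y)\in\mathbb R\times\mathbb R^2$ with the matrix
$$
\begin{pmatrix}t&0&0\\0&y_1&y_2\end{pmatrix}.
$$
Its singular values are $|t|$ and $|y|$. If $t>0$ and $y\ne0$, its polar factor is $(1,y/|y|)$.

Set $\delta=T^{-1/2}$. The oracle returns values $f_k$ and gradients $g_k=(\delta,G_k)$ with $|G_k|=1$, starting from $f_0=0$ and any unit vector $G_0$. The momentum then has the form $m_k=(\delta,p_k)$ with $p_0=G_0$. We maintain two properties: $p_k\ne0$, and the counterclockwise angle $\theta_k$ from $p_k$ to $G_k$ lies in $[0,\pi/2]$. Initially $\theta_0=0$.

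Suppose the rule chooses $\alpha_k$ and $\eta_k$. Since $\langle p_k,G_k\rangle\ge0$, the vector $p_{k+1}=q_kp_k+\alpha_kG_k$ satisfies
$$
0<\max\{q_k|p_k|,\alpha_k\}\le|p_{k+1}|\le1 . \tag{4}
$$
The counterclockwise angle $\phi_k$ from $p_{k+1}$ to $G_k$ lies in $[0,\theta_k]$, and
$$
x_{k+1}=x_k-\eta_k\big(1,\ p_{k+1}/|p_{k+1}|\big).
$$
The oracle sets $\theta_{k+1}=\min\{\phi_k+\eta_k,\pi/2\}$, which determines $G_{k+1}$, and returns the value
$$
f_{k+1}=f_k-(\sin\theta_{k+1}-\sin\phi_k)-\delta\min\{\eta_k,\delta\}. \tag{5}
$$

**Lemma A.4 (Total decrease).** *The values $f_k$ are nonincreasing, and $f_0-f_T\le2+4A$.*

*Proof.* Monotonicity follows from (5). Let $\sigma_k=q_k|p_k|/|p_{k+1}|$, which lies in $[0,1]$ by (4). Comparing components perpendicular to $G_k$ gives $\sin\phi_k=\sigma_k\sin\theta_k$. We claim that
$$
\sin\theta_k-\sin\phi_k\le1-\sigma_k\le\log\frac{|p_{k+1}|}{|p_k|}+4\alpha_k .
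$$
Only the second inequality needs an argument. If $\alpha_k\le1/2$, use $1-\sigma_k\le\log(1/\sigma_k)$ and $\log(1/q_k)\le2\alpha_k$. If $\alpha_k>1/2$, then (4) shows that the right side is at least $2-\log2>1$.

The logarithms telescope, and $|p_T|\le1=|p_0|$. Summing (5) therefore gives
$$
f_0-f_T\le\sin\theta_T+\sum_{k<T}(\sin\theta_k-\sin\phi_k)+T\delta^2\le2+4A. \qquad∎
$$

**Lemma A.5 (Compatibility).** *For all $0\le i,j\le T$ and all $x\in\mathbb R^3$,*
$$
|\ell_i(x)-\ell_j(x)|\le3\big(|x-x_i|+|x-x_j|\big)^2 .
$$

*Proof.* By construction, $|G_{k+1}-G_k|\le\eta_k$ and $\langle g_k,x_{k+1}-x_k\rangle=-\eta_k(\delta+\cos\phi_k)$. The quantity
$$
\sin\theta_{k+1}-\sin\phi_k=\int_0^{\eta_k}\cos\big(\min\{\phi_k+s,\pi/2\}\big)\,ds
$$
differs from $\eta_k\cos\phi_k$ by at most $\eta_k^2/2$. Also $\delta(\eta_k-\delta)_+\le\eta_k^2/4$. Hence
$$
|f_{k+1}-f_k-\langle g_k,x_{k+1}-x_k\rangle|\le\eta_k^2 .
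$$

Let $\tau$ be the sum of the radii between iterations $i$ and $j$. The first coordinate decreases by exactly $\eta_k$ at step $k$, so $\tau\le|x_i-x_j|$. For every $k$ between $i$ and $j$, we have $|G_k-G_j|\le\tau$. Summing over the intervening steps gives
$$
|\ell_i(x_i)-\ell_j(x_i)|\le\sum_k(\eta_k^2+\tau\eta_k)\le2\tau^2 .
$$
Thus $|\ell_i(x)-\ell_j(x)|\le2\tau^2+\tau|x-x_i|$. The claim follows from $\tau\le|x-x_i|+|x-x_j|$. ∎

### A.4 Proof of Theorem 3.2

Run the rule against the oracle. Let $\Pi$ be the orthogonal projection onto the three-dimensional subspace above. Set $x_{T+1}=\Pi\hat x$, and let $x_n$ be an iterate nearest to it. Assign to $x_{T+1}$ the value and gradient of $\ell_n$, so that $\ell_{T+1}=\ell_n$.

Fix $x$ and write $r_i=|x-x_i|$. For $i\le T$, the choice of $n$ gives
$$
r_n\le r_{T+1}+|x_{T+1}-x_i|\le2r_{T+1}+r_i .
$$
Lemma A.5 then yields $|\ell_i(x)-\ell_{T+1}(x)|\le12(r_i+r_{T+1})^2$. Consequently, all $T+2$ triples satisfy (3) with $K=48$.

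Let $F$ be given by Lemma A.3, and set $f=F\circ\Pi$. We have $|\Pi X|\le\sqrt2\|X\|$ for every matrix $X$, and $\|g\|_*\le\sqrt2|g|$ on the subspace. Hence $f$ is $96$-smooth in the spectral norm. Since $|g_i|^2\le2$, Lemmas A.3 and A.4 give
$$
\Delta_0\le2+4A+\tfrac1{48}\le4(1+A).
$$
The rule is deterministic, so its run on $f$ reproduces its run against the oracle. The gradients at all iterates and at $\hat x$ have nuclear norm $1+\delta\ge1$. Rescaling proves the theorem. ∎

## Appendix B. Proofs for a Bounded Initial Sublevel Set

Write $q=1-\alpha$ and $R=D_{\rm lev}$.

### B.1 Proof of Theorem 4.2

**Upper bound.** SC-Muon is monotone, so $\|x_k-x^\star\|\le R$. Since $\nabla f(x^\star)=0$, all gradients and momenta have dual norm at most $LR$. Star-convexity and Lemma A.1 give $\Delta_k\le2RM_k$, and hence $\Phi_k\le\frac52RM_k$. By Lemma A.2,
$$
\Phi_{k+1}\le\Phi_k-\frac{2\alpha\Phi_k^2}{25LR^2}.
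$$
Unless the potential reaches zero, its reciprocal grows by at least $2\alpha/(25LR^2)$ per step. Since $\Phi_0\le LR^2$, we obtain $\Delta_T\le LR^2/(1+2\alpha T/25)$, which implies the claim.

**The hard instance.** Let $J=\lfloor7\alpha T\rfloor+1$ and $r=80J$. The function $\chi(s)=(\min\{s,1,3-s\})_+$ is supported on $[0,3]$, equals $1$ on $[1,2]$, and has integral $2$. Define
$$
w_i(s)=\sum_{j=0}^{J-1}\chi\big(s-9j-3(i-1)\big),\qquad
f(X)=\frac{\|X\|_F^2}{30r}+\sum_{i=1}^3\int_{r-X_{ii}}^\infty w_i(s)\,ds .
$$
The functions $w_i$ are $1$-Lipschitz, and at most one of them is nonzero at any point. The gradient is
$$
\nabla f(X)=\frac{X}{15r}+\operatorname{diag}\big(w_i(r-X_{ii})\big),
$$
so $f$ is $4$-smooth. It is nonnegative and vanishes at $x^\star=0$.

If $X_{ii}\le71J$, both the $i$th integral and its derivative vanish. Otherwise the integral is at most $2J\le X_{ii}^2/(30r)$, and $X_{ii}w_i(r-X_{ii})\ge0$. It follows that $\langle\nabla f(X),X\rangle\ge f(X)$, so $f$ is star-convex. Take $x_0=rI$. Then $f(x_0)=14J$, and the quadratic term shows that Assumption 4.1 holds with $R=200J$.

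**The trajectory.** Run SC-Muon with $L=4$, and let $s_k=\sum_{j<k}\eta_j$. By induction, as long as $s_k\le9J$, we have $x_k=(r-s_k)I$, and both $g_k$ and $m_{k+1}$ are positive definite diagonal matrices of trace at most $6/5$. In particular, $u_k=I$ and $\eta_k<1$.

Suppose that $s_T>9J$. Before exceeding $9J$, the sequence $s_k$ must visit each of the $3J$ unit intervals on which some $w_i$ equals $1$. At such a visit, $g_k$ has $i$th diagonal entry $1+\sigma$ and other diagonal entries $\sigma$, where $0<\sigma\le1/15$. Lemma A.1 gives
$$
M_k\ge\|g_k-m_k\|_*\ge1-\sigma+M_k-2(m_k)_{ii},
$$
so $(m_k)_{ii}\ge7/15$.

Choose visits $k<k'<k''$ for $i=1,2,3$ within one period $[9j,9j+9]$. The gradients are positive, so every diagonal entry of $m_{k''}$ is at least $\frac7{15}q^{k''-k}$. The trace bound then gives
$$
1-\alpha(k''-k)\le q^{k''-k}\le\tfrac67 .
$$
Each period thus takes at least $1/(7\alpha)$ iterations. This implies $T\ge J/(7\alpha)>T$, a contradiction.

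Therefore $s_T\le9J$, and $\Delta_T\ge3(71J)^2/(30r)\ge6J$. The claim follows from $LR^2=160000J^2$ and $J\le7(1+\alpha T)$. ∎

### B.2 A scalar recursion

**Lemma B.1.** *Let $\bar\gamma\in(0,1]$ and $B\ge0$, let $n_0\ge0$ be an integer, and set $\gamma_k=2/(2/\bar\gamma+(k-n_0)_+)$. Suppose that $V_{k+1}\le(1-\gamma_k)V_k+\gamma_k^2B$ for all $k$. Then*
$$
V_k\le(1-\bar\gamma)^kV_0+\bar\gamma B\qquad\text{for }k\le n_0 .
$$
*If also $(1-\bar\gamma)^{n_0}V_0\le\bar\gamma B$, then $V_k\le2\gamma_kB$ for all $k\ge n_0$.*

*Proof.* The first claim follows by summing a geometric series, and it gives the second claim at $k=n_0$. For the induction step, write $\gamma_k=2/n$. Then $V_{k+1}\le4B(n-1)/n^2\le4B/(n+1)=2\gamma_{k+1}B$. ∎

### B.3 Lyapunov analysis of AC-Muon

Smoothness, inequality (2), and convexity of the square give
$$
\Delta_{k+1}\le\Delta_k-\frac{b_k^2}{2L},\qquad M_{k+1}^2\le qM_k^2+\alpha b_k^2 . \tag{6}
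$$
Define
$$
N_k=\frac{M_k^2}{2L},\qquad H_k=\Delta_k+\frac q\alpha N_k,\qquad E_0=0,\quad E_{k+1}=qE_k+N_{k+1}.
$$

**Lemma B.2 (Energy decrease).** *For all $k$, we have $H_{k+1}\le H_k-N_{k+1}$.*

*Proof.* By (6), $\Delta_{k+1}\le\Delta_k-(N_{k+1}-qN_k)/\alpha$. Add $qN_{k+1}/\alpha$ to both sides. ∎

**Lemma B.3 (Star-convexity for the momentum).** *Under Assumption 2.2, we have $\Delta_k\le\langle m_k,x_k-x^\star\rangle+E_k$ for all $k$.*

*Proof.* The case $k=0$ is Assumption 2.2. If the claim holds at $k$, then
$$
\begin{aligned}
\langle m_{k+1},x_{k+1}-x^\star\rangle
&\ge q\langle m_k,x_k-x^\star\rangle+\alpha\langle g_k,x_k-x^\star\rangle-\frac{b_kM_{k+1}}L\\
&\ge\Delta_k-qE_k-\frac{b_k^2}{2L}-N_{k+1}\\
&\ge\Delta_{k+1}-E_{k+1}.
\end{aligned}
$$
The second line uses Young's inequality, and the third uses (6). ∎

### B.4 Proof of Theorem 4.3

Monotonicity follows from (6).

**Objective gap.** Let $V_k=2H_k+E_k$ and $d_k=V_k-V_{k+1}$. Lemma B.2 gives $d_k\ge N_{k+1}+\alpha E_k\ge0$. By monotonicity, $\|x_{k+1}-x^\star\|\le R$. Lemma B.3 therefore yields
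$$
V_{k+1}\le2RM_{k+1}+3qE_k+\Big(3+\frac{2q}\alpha\Big)N_{k+1}
\le2R\sqrt{2Ld_k}+\frac{3d_k}\alpha .
$$
For $0<\gamma\le\alpha/5$, we have
$$
2R\sqrt{2Ld_k}\le10\gamma LR^2+\frac{d_k}{5\gamma},\qquad 1+\frac3\alpha\le\frac4{5\gamma}.
$$
Hence $V_k=V_{k+1}+d_k\le10\gamma LR^2+d_k/\gamma$, which rearranges to
$$
V_{k+1}\le(1-\gamma)V_k+10\gamma^2LR^2 .
$$
Moreover, $V_0\le2\Delta_0/\alpha\le LR^2/\alpha$ and $(1-\alpha/5)^{k_0}\le\alpha^2$. Lemma B.1 applies with $\bar\gamma=\alpha/5$, $n_0=k_0$ and $B=10LR^2$. It gives $\Delta_T\le V_T/2\le20LR^2/(T-k_0)$.

**Stationarity.** This part uses only smoothness. By (6), $\sum_kb_k^2\le2L\Delta_0$. Unrolling the second inequality in (6) and using $q^{k_0}\le\alpha$ gives
$$
\sum_{k\ge k_0}M_k^2\le\frac{q^{k_0}}\alpha M_0^2+\sum_kb_k^2\le4L\Delta_0 .
$$
Let $n=\lceil\alpha^{-1/2}\rceil$. Average the identity $g_j=m_j+(m_{j+1}-m_j)/\alpha$ over $k\le j<k+n$. Since $\|g_{j+1}-g_j\|_*\le b_j$, we obtain
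$$
\|g_k\|_*\le\frac1n\sum_{j=k}^{k+n-1}M_j+\frac{M_k+M_{k+n}}{\alpha n}+\sum_{j=k}^{k+n-2}b_j .
$$
The triangle inequality in $\ell_2$ now gives
$$
\Big(\sum_{k\ge k_0}\|g_k\|_*^2\Big)^{1/2}
\le\Big(1+\frac2{\alpha n}\Big)\sqrt{4L\Delta_0}+(n-1)\sqrt{2L\Delta_0}
\le(6+\sqrt2)\sqrt{\frac{L\Delta_0}\alpha}.
$$
Square this bound, use $(6+\sqrt2)^2<55$, and keep the $T-k_0$ terms with $k<T$. ∎

## Appendix C. Proofs for Recentered Methods

### C.1 One-step estimates

Write $q=1-\alpha$, $y_k=x_k-x_0$, and $y^\star=x^\star-x_0$. Algorithm 2 gives $y_{k+1}=(1-\beta_k)y_k+\beta_kv_k$. Its weights $\beta_k$ are nonincreasing and at most $\min\{\alpha,1/2\}$. Define
$$
\mathcal L_k=\Delta_k+2L\beta_k\|y_k\|^2,\qquad
r_k=Q_k(v_k)-Q_k(y^\star),\qquad
Z_k=\bar Q_k(y^\star)-\min\bar Q_k\ge0 .
$$

**Lemma C.1 (Iterate step).** *For all $k$,*
$$
\mathcal L_{k+1}\le(1-\beta_k)\mathcal L_k+\beta_kr_k+6L\beta_k^2D^2 .
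$$

*Proof.* Abbreviate $\beta=\beta_k$, $Y=\|y_k\|$ and $S=\|v_k\|$. We have $\|v_k-y_k\|^2\le(Y+S)^2\le2(Y-S)^2+8S^2$. Smoothness and star-convexity therefore give
$$
\Delta_{k+1}\le(1-\beta)\Delta_k+\beta\langle g_k,v_k-y^\star\rangle+L\beta^2\big((Y-S)^2+4S^2\big).
$$
By the triangle inequality,
$$
\|y_{k+1}\|^2\le\big((1-\beta)Y+\beta S\big)^2=(1-\beta)Y^2+\beta S^2-\beta(1-\beta)(Y-S)^2 .
$$
Multiply the second display by $2L\beta$ and add it to the first. The coefficient of $(Y-S)^2$ is nonpositive because $\beta\le1/2$. Since $\beta_{k+1}\le\beta$, we obtain
$$
\mathcal L_{k+1}\le(1-\beta)\mathcal L_k+\beta\langle g_k,v_k-y^\star\rangle+6L\beta^2S^2 .
$$
By the definition of $r_k$, this is the claim. ∎

**Lemma C.2 (Model step).** *For all $k$, we have $Z_{k+1}\le qZ_k-\alpha r_k$.*

*Proof.* The point $v_k$ minimizes $\bar Q_{k+1}=q\bar Q_k+\alpha Q_k$. Thus
$$
Z_{k+1}=q\big(\bar Q_k(y^\star)-\bar Q_k(v_k)\big)-\alpha r_k\le qZ_k-\alpha r_k. \qquad∎
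$$

### C.2 Proof of Theorem 5.1

Let $W_k=\mathcal L_k+(\beta_k/\alpha)Z_k\ge\Delta_k$. When the two lemmas are combined, the terms in $r_k$ cancel. Using $\beta_{k+1}\le\beta_k$ and $q\le1-\beta_k$, we get
$$
W_{k+1}\le(1-\beta_k)W_k+6L\beta_k^2D^2 .
$$
Star-convexity gives $\langle g_0,y^\star\rangle\le-\Delta_0$, and smoothness gives $\|g_0\|_*\le LD$. Hence
$$
W_0\le\Delta_0+Z_0=\Delta_0+\langle g_0,y^\star\rangle+3LD^2+\frac{\|g_0\|_*^2}{12L}\le6LD^2 .
$$
Since $(1-\bar\beta)^{k_1}\le\bar\beta$, Lemma B.1 with $B=6LD^2$ yields
$$
\frac{\Delta_T}{LD^2}\le
\begin{cases}
6\big(e^{-\bar\beta T}+\bar\beta\big),&T\le k_1,\\[2pt]
24/(2/\bar\beta+T-k_1),&T\ge k_1 .
\end{cases}
$$

Put $\kappa=LD^2/\varepsilon\ge1$, so that the hypothesis reads $T\ge24\kappa+\bar\beta^{-1}\log(12\kappa)$. If $\bar\beta\le1/(12\kappa)$, whichever bound applies is at most $1/\kappa$. Otherwise $k_1\le1+\bar\beta^{-1}\log(12\kappa)$. Then $T-k_1\ge24\kappa-1$, and the second bound is at most $1/\kappa$. ∎

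### C.3 Proof of Theorem 5.2

We construct one function for each term and use the one that gives the larger bound. Both depend only on the diagonal $z_i=X_{ii}$. For such functions, a gradient Lipschitz constant from $\ell_\infty$ to $\ell_1$ is also a smoothness constant in the spectral norm.

**The momentum term.** Assume $q>0$, since otherwise there is nothing to prove. Let $\omega(s)=s^2/2$ for $|s|\le1$ and $\omega(s)=|s|-1/2$ otherwise. On $\mathbb R^{2\times2}$, take
$$
f(X)=\tfrac12(z_1)_+^2+\tfrac12(z_2)_+^2+\tfrac12q^T\omega(z_1-z_2),\qquad x_0=\operatorname{diag}(1,2).
$$
This function is convex and $4$-smooth. It has minimum value $0$ at $x^\star=0$, so $D=2$.

The first two terms contribute nonnegative diagonal gradient entries everywhere, and entries at least $1$ at $x_0$. The last term contributes entries at least $-q^T/2$. The momentum $m_k$ is a convex combination of gradients that gives $g_0$ weight at least $q^k$. Its diagonal entries are therefore at least $q^k-q^T/2>0$ for $k\le T$.

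Thus $u_k=I$ for all $k<T$, and $x_k-x_0$ is a multiple of $I$ for all $k\le T$. At these iterates $z_1-z_2=-1$, so $\Delta_k\ge q^T/4=q^TLD^2/64$.

**The $1/T$ term.** Let $\psi(s)=0$ for $s\le0$ and $\psi(s)=s-2+(s+2)e^{-s}$ for $s>0$. Direct differentiation shows that $\psi$ is twice continuously differentiable, with
$$
0\le\psi'\le1,\qquad0\le\psi''\le1-\psi',\qquad\psi(s)\ge s-2 .
$$
Set $n=T+1$ and $z_0=0$. On $\mathbb R^{n\times n}$, define
$$
F_n=z_n,\qquad F_i=z_i+\psi(F_{i+1}-z_i)\quad(0\le i<n),\qquad f=F_0 .
$$
Each $F_i$ is convex, because $\psi$ is convex and nondecreasing. Also $f\ge0=f(0)$ and $f\ge z_n-2n$.

Differentiate along a direction $\zeta$ with $\|\zeta\|_\infty\le1$ and $\zeta_0=0$. This gives
$$
\dot F_i=(1-\psi')\zeta_i+\psi'\dot F_{i+1},\qquad
\ddot F_i=\psi''\cdot(\dot F_{i+1}-\zeta_i)^2+\psi'\ddot F_{i+1},
$$
where the derivatives of $\psi$ are evaluated at $F_{i+1}-z_i$. Backward induction gives $|\dot F_i|\le1$ and $\ddot F_i\le4(1-\psi')+4\psi'=4$. The Hessian of $f$ is positive semidefinite, so the Cauchy–Schwarz inequality shows that $f$ is $4$-smooth.

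If $z_j=\dots=z_n$ with $1\le j<n$, then $F_{j+1}=z_j$. Since $\psi'(0)=0$, the partial derivatives of $f$ with index greater than $j$ vanish.

Start from $x_0=4nI$, so that $D=4n$. Suppose the diagonal entries with index greater than $k$ equal $4n$ in $x_0,\dots,x_k$. Then $m_{k+1}$ and its polar factor are supported on the first $k+1$ diagonal entries. Recentering does not change an entry that still has its initial value, so the entries of $x_{k+1}$ with index greater than $k+1$ also equal $4n$.

By induction, $z_n=4n$ at every iterate $x_k$ with $k\le T$. Therefore
$$
\Delta_k\ge2n=\frac{LD^2}{32(T+1)}\ge\frac{LD^2}{64T}. \qquad∎
$$
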